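# Cluster Description with Shared Tags – Exact Complexity Thresholds for Small Tag Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ tagged items have already been clustered, and each cluster is to be explained by a set of tags that covers its items. Davidson, Gourru and Ravi proved that deciding whether *disjoint* explanations exist is **NP**-complete with two clusters and at most three tags per item. We determine how much sharing of tags removes this intractability when tag sets are small. Let every item have at most $\gamma\ge2$ tags, and suppose that some description uses no tag for more than $w$ clusters. We find in polynomial time a description that uses no tag for more than $\gamma w-1$ clusters. We prove that achieving $\gamma w-2$ is **NP**-hard whenever $3\le\gamma w\le(\log n)^{1/2-\kappa}$, for any fixed $\kappa>0$. Thus the threshold is exact even when the parameters grow with the data. For constant parameters we also obtain a dichotomy for clusters with different bounds on their tag sets, governed by the sum of the reciprocals of these bounds.

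## 1 Introduction and Motivation

A clustering is often computed from data that mean little to a human reader, so it has to be explained with other data. Davidson, Gourru and Ravi [7] formalized this task as the cluster description problem. Each item carries tags, and each cluster must receive a set of tags, its descriptor, that contains a tag of each of its items. For example, communities in a social network may be explained by the hashtags that their members post. Ideally no hashtag explains two communities. The main theorem of [7] (Theorem 3.1 there) says that testing whether this is possible is **NP**-complete.

A natural remedy, already present in the integer program of [7], is to let a tag serve several clusters. The hardness theorem leaves open how much sharing an efficient algorithm needs. Suppose that every account is summarized by at most ten hashtags and that disjoint descriptors exist. One might hope to find descriptors that use each hashtag at most twice. We show that nine uses can be guaranteed and that guaranteeing eight is **NP**-hard.

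The answer also depends delicately on the individual clusters. Suppose that three clusters have disjoint descriptors, and we ask only that no tag describe all three. This can be done in polynomial time if their items have at most $2$, $3$ and $6$ tags, respectively. With bounds $2$, $3$ and $7$ it is **NP**-hard.

Section 2 reviews earlier work. Section 3 defines the problem and states the hardness results, whose full proofs are in the supplementary material. Section 4 gives the matching algorithm, and Section 5 discusses larger tag sets. Our contributions are the following, where the *load* of a description is the largest number of descriptors that share a tag.

(1) With at most $\gamma\ge 2$ tags per item and $3\le\gamma w\le(\log n)^{1/2-\kappa}$, it is **NP**-hard to distinguish load at most $w$ from load at least $\gamma w-1$. For constant parameters this takes nearly exponential time under the Exponential Time Hypothesis (ETH). See Theorem 3.1.

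(2) Fix $k>w$ and bounds $\gamma_1,\dots,\gamma_k$ on the tag sets in the $k$ clusters, with $\sum_\ell1/\gamma_\ell<w$. It is **NP**-hard to distinguish load at most $w$ from the case where a constant fraction of the tags must describe *every* cluster, even if a small fraction of the items is ignored (Theorem 3.2). The hardness theorem of [7] follows from the case $k=2$, $w=1$.

(3) A polynomial time algorithm matches both results exactly (Theorem 4.1 and Corollary 4.2).

## 2 Related Work

Besides the theorem above, [7] observes that two clusters with two tags per item reduce to 2-SAT. It also proves hardness with pairwise overlap one, when descriptor sizes are bounded and the number of clusters is not. Sambaturu et al. [20] give bicriteria approximations that cover part of each cluster, including a bounded-overlap variant for two clusters. Their inapproximability result reuses the reduction of [7]. Liu et al. [17] study how to choose informative tags. These results do not determine the load needed to cover all items.

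With constant parameters, our question is a promise constraint satisfaction problem in the sense of Austrin, Guruswami and Håstad [2]. The closest result is the dichotomy of Ficak et al. [12] for symmetric Boolean templates, which includes covering and packing constraints on one pool of variables. For constant $\gamma,w$ and an unrestricted number of clusters, the threshold $\gamma w-1$ is close to a special case of it. Our contribution lies in growing parameters, few clusters and unequal bounds. The rainbow coloring hardness of Guruswami and Lee [13] yields a lower bound of about $\gamma/2$ for constant $\gamma$ and $w=1$. Brakensiek, Guruswami and Sandeep [5] use sharp thresholds to classify ordered Boolean templates under the Rich 2-to-1 Conjecture; see also [3]. Our **NP**-hardness results need no conjecture.

We borrow several techniques. Decoding from small sets, few of which can be disjoint, and the layered form of Label Cover come from Dinur et al. [8] and Brandts, Wrochna and Živný [6]. To handle growing parameters, we replace the usual long code by a much smaller gadget made of intervals. We analyze it with a multi-round variant of the moving knife of Dubins and Spanier [10]. For unequal bounds we use ideas of Talagrand [21] and Kalai [16], and a potential argument in the style of regularity lemmas for Boolean functions [15]. Our algorithm avoids ties in a linear program as Brakensiek and Guruswami [4] do.

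## 3 The Cluster Description Problem with Shared Tags

An instance consists of $n$ items partitioned into clusters $C_1,\dots,C_k$, a set $T$ of tags, and a nonempty set $t(s)\subseteq T$ for each item $s$. Different items may have the same tags. A set $T_\ell\subseteq T$ **covers** an item $s\in C_\ell$ if it meets $t(s)$.

(a) A **description** is a tuple $(T_1,\dots,T_k)$ in which each $T_\ell$ covers all of $C_\ell$. Its **size** is $\sum_\ell|T_\ell|$.

(b) Its **load** is the maximum over $j\in T$ of $|\{\ell:j\in T_\ell\}|$.

(c) The instance has **profile** $(\gamma_1,\dots,\gamma_k)$, where the $\gamma_\ell$ are positive integers, if $|t(s)|\le\gamma_\ell$ for all $s\in C_\ell$. For a group $S\subseteq\{1,\dots,k\}$ we write $\rho(S)=\sum_{\ell\in S}1/\gamma_\ell$.

The Disjoint Tag Descriptor Feasibility (DTDF) problem of [7] asks whether there is a description of load one.

### 3.1 Complexity of Bounding the Load

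**Theorem 3.1** *Fix $\kappa\in(0,1/2)$. Let $\gamma=\gamma(n)\ge2$ and $w=w(n)\ge1$ be integers computable in time polynomial in $n$, with $3\le\gamma w\le(\log n)^{1/2-\kappa}$ for all large $n$. For instances with $n$ items, $2\gamma w-3$ clusters and at most $\gamma$ tags per item, it is **NP**-hard to distinguish the following cases.*

- *Yes: some description has load at most $w$.*
- *No: every description has load at least $\gamma w-1$.*

*If $\gamma$ and $w$ are constants and ETH holds, the cases cannot be distinguished in time $2^{O(n^{1-\kappa})}$ times a polynomial in the input size.*

**Proof:** Sections S1 and S2 of the supplementary material.

For constant parameters, the next theorem reduces the number of clusters to the minimum possible and allows unequal bounds. It also applies when some items may be ignored, as in the cover-or-forget formulation of [7].

**Theorem 3.2** *Fix integers $k>w\ge1$ and a profile with $\sum_{\ell=1}^k1/\gamma_\ell<w$. There is an $\varepsilon>0$ such that, for instances with this profile, it is **NP**-hard to distinguish the following cases.*

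- *Yes: some description has load at most $w$.*
- *No: whenever each $T_\ell$ covers at least a $1-\varepsilon$ fraction of $C_\ell$, we have $|T_1\cap\dots\cap T_k|\ge\varepsilon|T|$.*

**Proof:** Sections S1 and S3 of the supplementary material.

## 4 An LP Formulation and a Polynomial Time Algorithm

We relax the integer program of [7]. For an integer budget $Q$, let $P_Q$ be the polytope of all $x\in[0,1]^{k\times T}$ satisfying

$$\sum_{j\in t(s)}x_{\ell,j}\ge1\quad(\forall \ell,\ \forall s\in C_\ell),\qquad \sum_\ell x_{\ell,j}\le w\quad(\forall j\in T),\qquad \sum_{\ell,j}x_{\ell,j}\le Q.$$

Call $x$ **tie-free** if $x_{\ell,j}\ne1/\gamma_\ell$ for all $j$ and all $\ell$ with $\gamma_\ell\ge2$.

**Theorem 4.1** *Let $k$, $w$ and the profile be part of the input, and suppose that a description of load at most $w$ exists. In polynomial time, Algorithm 1 finds a description in which the group $S_j=\{\ell:j\in T_\ell\}$ of each tag $j$ satisfies*

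$$|S_j|\le w\quad\text{or}\quad\rho(S_j)<w.$$

*Its size is at most $\max_\ell\gamma_\ell$ times the minimum size of a description of load at most $w$. In particular, with at most $\gamma\ge2$ tags per item, we obtain load at most $\gamma w-1$.*

---

**Algorithm 1:** Rounding a tie-free point

**Input:** An instance, its profile, and $w$.
**Output:** A description as in Theorem 4.1.

1. Find the least $Q\in\{0,\dots,k|T|\}$ for which $P_Q$ has a tie-free point.
2. Compute such a point $x$.
3. Output $T_\ell=\{j:x_{\ell,j}\ge1/\gamma_\ell\}$ for each $\ell$.

---

**Proof:** A description of load at most $w$ gives a $0/1$ point, which is tie-free. So $Q$ exists and is at most the minimum size of such a description.

To implement Steps 1 and 2, list the functions $x_{\ell,j}-1/\gamma_\ell$ with $\gamma_\ell\ge2$ as $g_1,\dots,g_m$. If $m=0$, any point of $P_Q$ will do. Otherwise, minimize and maximize each $g_h$ over $P_Q$ to look for a point $y^h$ with $g_h(y^h)\ne0$. If this fails for some $h$, there is no tie-free point. If it succeeds for all $h$, put $z^1=y^1$ and

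$$z^h=(1-\lambda)z^{h-1}+\lambda y^h,$$

where $\lambda\in\{0,1/h,\dots,1\}$ is chosen so that $g_1,\dots,g_h$ are all nonzero at $z^h$. Each of these $h$ affine functions is nonzero at an endpoint of the segment, so it excludes at most one of the $h+1$ choices. The point $z^m$ is tie-free and has polynomial bit length.

An item of $C_\ell$ has at most $\gamma_\ell$ tags, whose values sum to at least one. Hence Step 3 covers it. For every tag $j$,

$$\rho(S_j)\le\sum_{\ell\in S_j}x_{\ell,j}\le w.$$

The first inequality is strict unless $\gamma_\ell=1$ for all $\ell\in S_j$, and in that case $|S_j|=\rho(S_j)\le w$. Finally, $\sum_\ell|T_\ell|/\gamma_\ell\le Q$ gives the size bound. ∎

**Corollary 4.2** *Fix $k$, $w$, a profile, and a list of forbidden groups, each containing more than $w$ clusters. Given an instance that has a description of load at most $w$, consider the task of finding a description in which no tag is common to all descriptors of a forbidden group. This takes polynomial time if $\rho(S)\ge w$ for every forbidden group $S$, and is **NP**-hard otherwise.*

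**Proof:** In the first case, a forbidden $S\subseteq S_j$ would give $|S_j|>w$ and $\rho(S_j)\ge w$, which Theorem 4.1 excludes. In the second, apply Theorem 3.2 to a forbidden group with $\rho(S)<w$, and give every other cluster one item with a private tag. ∎

## 5 Additional Results and Conclusion

Some restriction on the growth of $\gamma$ is necessary in Theorem 3.1. To show this we use systematic sampling, which is needed again in Section S3.

**Sampling fact.** If $p_1,\dots,p_k\in[0,1]$ sum to at most an integer $a$, there is a random set of at most $a$ indices that contains each $\ell$ with probability $p_\ell$. Place half-open arcs of lengths $p_\ell$ end to end around a circle of circumference one, and select the arcs containing a uniform point. There are at most $k+1$ outcomes.

**Proposition 5.1** *Suppose that every item has at most $\gamma$ tags, some description has load at most $w$, and $1\le n<(\gamma w/2)^\gamma$. Then a description of load at most $\gamma w-2$ can be found in polynomial time.*

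**Proof:** Take $x\in P_{k|T|}$ and $\lambda=\gamma-2/w>0$. Independently for each tag $j$, sample at most $\lambda w=\gamma w-2$ clusters with probabilities $\min(1,\lambda x_{\ell,j})$. By the inequality of arithmetic and geometric means, an item is uncovered with probability at most $(1-\lambda/\gamma)^\gamma=(2/(\gamma w))^\gamma$. The expected number of uncovered items is below one. Fixing the tags one at a time by conditional expectations gives a description. ∎

For fixed $w$ and large $n$, the proposition applies once $\gamma\ge2\log n/\log\log n$. So, assuming **P** $\ne$ **NP**, the best efficiently achievable load is exactly $\gamma w-1$ for $2\le\gamma\le(\log n)^{1/2-\kappa}$, and it is smaller beyond $2\log n/\log\log n$. We have not settled the range in between. We also do not know whether $\gamma w-1$ clusters suffice in Theorem 3.1 when the parameters grow. For constant parameters they suffice for **NP**-hardness, by Theorem 3.2.

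---

# Supplementary Material

## S1 A Construction Common to Both Reductions

A **Label Cover** instance is a bipartite multigraph $(X,Y,E)$ with alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\sigma$ satisfies $e=(x,y)$ if $\pi_e(\sigma(x))=\sigma(y)$. The **value** is the largest fraction of edges that one labeling satisfies. We use three published results about this problem.

**Fact 1** [18]. There is a constant $c_0$ with the following property. Given a 3CNF formula of size $N$ and an integer $z\ge2$, which may depend on $N$, one can construct a Label Cover instance with at most $N^{1+o(1)}z^{c_0}$ vertices and edges and alphabets of size at most $2^{z^{c_0}}$. The time is polynomial in $N$ and $2^{z^{c_0}}$. The value is $1$ if the formula is satisfiable and at most $1/z$ otherwise.

(If the maps are partial, start with error $1/(2z)$ and replace each edge by $2z$ copies. The $i$-th copy sends all labels without an image to a new label $\bot_i$.)

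**Fact 2** [9]. If a Label Cover instance has value at most $\nu$, its $t$-fold parallel repetition has value at most $(4\nu)^{t/4}$. The vertices, edges and labels of the repetition are $t$-tuples, and its maps act coordinatewise.

**Fact 3** [1, 11, 19]. For every $\zeta>0$, it is **NP**-hard to distinguish value $1$ from value at most $\zeta$, on instances without isolated vertices whose degrees and alphabet sizes are bounded in terms of $\zeta$.

Let $k$, $w$ and a profile be given. An **allocation** of a set $U$ is a tuple $\mathbf A=(A_1,\dots,A_k)$ of subsets of $U$ such that each element lies in at most $w$ of them. A **system** consists of:

- vertices $v$, each with a nonempty finite label set $U_v$ and a list of *permitted* allocations of $U_v$;
- a designated set of *checked* vertices;
- constraints $(v,v',\pi)$, where $\pi:U_v\to U_{v'}$.

The system is satisfiable if some labeling $\sigma$ has $\pi(\sigma(v))=\sigma(v')$ for every constraint. We turn a system into a cluster description instance as follows.

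(a) Create a tag $(v,\mathbf A)$ for every vertex $v$ and permitted allocation $\mathbf A$. We call $A_\ell$ the $\ell$-th set of this tag.

(b) For each $\ell$ and each checked vertex $v$, consider every collection of at most $\gamma_\ell$ tags of $v$ whose $\ell$-th sets have union $U_v$. Add to $C_\ell$ a **local item** with these tags.

(c) For each $\ell$ and each constraint $(v,v',\pi)$, consider every collection of at most $\gamma_\ell-1$ tags of $v$ together with one tag $(v',\mathbf A')$. If the $\ell$-th sets of the former, together with $\pi^{-1}(A'_\ell)$, have union $U_v$, add to $C_\ell$ a **cross item** with all these tags.

The instance has the required profile.

Now let $T_1,\dots,T_k$ be any sets of tags. A set $A\subseteq U_v$ is **$\ell$-bad** at $v$ if it is contained in the $\ell$-th set of some tag of $v$ outside $T_\ell$. Otherwise it is **$\ell$-good**. Supersets of good sets are good.

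More generally, a **$\gamma$-family** on $U$ is an upward closed family of "good" subsets such that $U$ is not a union of $\gamma$ or fewer bad (that is, non-good) sets. A **witness** for it is a set $B\subseteq U$ such that $U\setminus B$ is contained in a union of at most $\gamma-1$ bad sets. An $\ell$-witness at $v$ is defined in the same way, using $\gamma_\ell$ and the $\ell$-bad sets.

**Lemma S1.1**

1. *If the system is satisfiable, there is a description of load at most $w$.*
2. *A tag of $v$ whose $\ell$-th set is $\ell$-good at $v$ belongs to $T_\ell$.*
3. *If $v$ is checked and its local items in $C_\ell$ are covered, the $\ell$-good sets at $v$ form a $\gamma_\ell$-family.*
4. *If the cross items of $(v,v',\pi)$ in $C_\ell$ are covered and $B$ is an $\ell$-witness at $v$, then $\pi(B)$ is $\ell$-good at $v'$.*

**Proof:** For (1), take a satisfying labeling $\sigma$ and set $T_\ell=\{(v,\mathbf A):\sigma(v)\in A_\ell\}$. The load is at most $w$. The sets defining an item in (b) or (c) have union $U_v$, so one of them contains $\sigma(v)$, and its tag is in $T_\ell$.

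Part (2) is immediate from the definition. For (3), if at most $\gamma_\ell$ bad sets had union $U_v$, the tags certifying their badness would form an uncovered local item.

For (4), suppose that $\pi(B)\subseteq A'_\ell$ for some tag $(v',\mathbf A')\notin T_\ell$. Then $B\subseteq\pi^{-1}(A'_\ell)$. This tag and the tags certifying the bad sets that cover $U_v\setminus B$ form an uncovered cross item. ∎

## S2 A Complexity Result for Growing Parameters

Throughout this section $b=\gamma w-1\ge2$, and all $\gamma_\ell$ equal $\gamma$. An allocation of a totally ordered set $U$ is **simple** if $U$ can be partitioned into at most $2b+1$ intervals so that every allocated set is a union of some of them.

**Lemma S2.1** *Suppose that each of $b$ clusters has a $\gamma$-family on a finite totally ordered set $U$, and none of these families has a witness of size at most $b$. Then some simple allocation gives each of the $b$ clusters a good set.*

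**Proof:** We proceed in $w$ rounds. Each of the first $w-1$ rounds serves $\gamma$ new clusters, and the last serves the remaining $\gamma-1$. We maintain a set $K$ of *cut points*, which is empty before the first round.

At the start of a round put $W=U\setminus K$. Then perform the following step $\gamma-1$ times.

> Take the shortest nonempty prefix $P$ of $W$ that is good for some waiting cluster of this round. Give $P$ to one such cluster, remove $P$ from $W$, and add the last element of $P$ to $K$.

In every round but the last, one cluster is still waiting after these steps. Give it the current set $W\cup K$. At all times $|K|\le(\gamma-1)w\le b$.

Call $P$ without its last element a *trimmed prefix*. By minimality, a trimmed prefix is either empty or bad for all clusters of its round that are still waiting. At every moment, $U$ is the union of $K$, $W$ and the trimmed prefixes of the current round.

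*Every step can be performed.* Suppose that step $i\le\gamma-1$ of some round fails, and consider a waiting cluster of that round. For this cluster, $W$ and the $i-1$ trimmed prefixes are each empty or bad. They cover $U\setminus K$, so $K$ is a witness of size at most $b$. This is a contradiction.

*Every cluster receives a good set.* Only the sets $W\cup K$ need checking. If such a set were bad for its recipient, it and the nonempty trimmed prefixes of its round would be at most $\gamma$ bad sets with union $U$.

*Every element is used at most $w$ times.* An element that is never a cut point, or becomes one in round $w$, is used at most once per round. An element that becomes a cut point in round $r<w$ is used twice in round $r$ and once in each other round before the last. It is not used in round $w$, since it lies outside $W$ and that round gives out only prefixes. Its total is $w$.

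Finally, every allocated set is a union of cut points and of maximal intervals containing no cut point, taken with respect to the final $K$. There are at most $2b+1$ such pieces, so the allocation is simple. ∎

**Proof of Theorem 3.1:** Put $k=2b-1=2\gamma w-3$. Given a Label Cover instance, order $\Sigma_X$ arbitrarily and define a system as follows.

(a) Each $x\in X$ is checked and has label set $\Sigma_X$. Its permitted allocations are the simple ones.

(b) Each $y\in Y$ is unchecked and has label set $\Sigma_Y$. Its permitted allocations consist of pairwise disjoint sets of size at most $b$.

(c) Each edge $e=(x,y)$ gives the constraint $(x,y,\pi_e)$.

Apply the construction of Section S1. If the value is $1$, Lemma S1.1(1) gives a description of load at most $w$.

**Claim 1:** If some description has load at most $b-1$, the value exceeds $b^{-5}$.

**Proof of Claim 1:** Call $\ell$ *poor* at $x\in X$ if there is no $\ell$-witness of size at most $b$ at $x$. Suppose that $b$ clusters are poor at $x$. By Lemma S1.1(3), we may apply Lemma S2.1 to them. Giving the other clusters empty sets, we obtain a tag of $x$ that lies in $b$ descriptors, by Lemma S1.1(2). Hence at most $b-1$ clusters are poor at $x$. For every other $\ell$, fix a witness $B(x,\ell)$ of size at most $b$.

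Call $\ell$ *rich* at $y\in Y$ if no set of at most $b^2$ labels meets all $\ell$-good sets of size at most $b$ at $y$. Suppose that $b$ clusters are rich at $y$. Each in turn can choose a good set of size at most $b$ that avoids the earlier choices. This gives a tag of $y$ that lies in $b$ descriptors. Hence at most $b-1$ clusters are rich at $y$. For every other $\ell$, fix a set $H(y,\ell)$ of at most $b^2$ labels meeting all those good sets.

Since $k=2b-1$, every edge $e=(x,y)$ has an index $\ell$ that is neither poor at $x$ nor rich at $y$. By Lemma S1.1(4), $\pi_e(B(x,\ell))$ is $\ell$-good at $y$. It has size at most $b$, so it meets $H(y,\ell)$.

Choose one index $\ell$ uniformly at random. Label the vertices independently and uniformly from the sets $B(x,\ell)$ and $H(y,\ell)$, using arbitrary labels where these are undefined or empty. Each edge is satisfied with probability at least $1/(kb^3)$. This exceeds $b^{-5}$ because $2b-1<b^2$, and Claim 1 follows.

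**Size of the construction.** Let $L$ bound both alphabet sizes. A simple allocation is determined by $2b$ interval boundaries and a set of at most $w$ clusters for each interval. So the numbers of tags at a vertex of $X$ and of $Y$ are at most

$$a_X=(L+1)^{2b}(k+1)^{w(2b+1)}\qquad\text{and}\qquad a_Y=(L+1)^{kb},$$

respectively. Each vertex or edge produces at most $k(a_X+1)^\gamma a_Y$ items. Since $\gamma w=b+1$, the total number of tags and items is at most

$$(|X|+|Y|+|E|)\cdot2^{O(b^2\log(bL))}.\tag{1}$$

They can be listed in time polynomial in this bound.

**Choice of parameters.** Let $t=\lceil20c_0/\kappa\rceil$, a constant. Given a formula of sufficiently large size $N$, put $n=N^{t+1}$ and compute $\gamma(n)$, $w(n)$ and $b$. Apply Fact 1 with $z=\lceil4b^{20/t}\rceil$, and take the $t$-fold repetition. A satisfiable formula gives value $1$. By Fact 2, an unsatisfiable one gives value at most $(4/z)^{t/4}\le b^{-5}$.

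The repeated graph has size at most $N^{t+o(1)}$, and $\log_2L\le tz^{c_0}=O(b^\kappa)$. Therefore

$$b^2\log(bL)=O(b^{2+\kappa})=O\big((\log N)^{(2+\kappa)(1/2-\kappa)}\big)=o(\log N).$$

By (1), the reduction takes polynomial time and produces at most $N^{t+o(1)}\le n$ items. Duplicate items until there are exactly $n$. Together with Claim 1, this proves **NP**-hardness.

If $\gamma$ and $w$ are constants, use Fact 1 with $z=b^5$, without repetition or duplication. By (1), there are at most $N^{1+o(1)}$ tags and items. An algorithm with the stated running time would then decide 3SAT on formulas with $m$ clauses in time $2^{o(m)}$. By the sparsification lemma [14], this contradicts ETH. ∎

## S3 A Complexity Result for Arbitrary Fixed Profiles

Lemma S2.1 treats all clusters alike. For unequal bounds we use random allocations instead. We first fix a bounded number of labels so that, on the remaining labels, each cluster has a sharp threshold for receiving a good set.

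Let $f:2^U\to\{0,1\}$ be monotone, with $U$ finite. Write $\mu_p(f)$ for its mean on a random set that contains each element independently with probability $p$. For $u\in U$, let $h_1(p)$ and $h_0(p)$ be the means when $u$ is forced to be present and absent. Put $\mathrm{Inf}_u^p(f)=h_1(p)-h_0(p)\ge0$. We use the following weak form of Talagrand's theorem.

**Fact 4** [21]. For every $\lambda\in(0,1/2)$ there is a $\tau>0$, independent of $U$, with the following property. If $f$ is monotone, both $p$ and $\mu_p(f)$ lie in $[\lambda,1-\lambda]$, and $\frac{d}{dp}\mu_p(f)\le1/\lambda$, then $\mathrm{Inf}^p_u(f)\ge\tau$ for some $u$.

Call $f$ **$\delta$-sharp** with threshold $\theta\in[0,1]$ if, for all $p\in[0,1]$,

$$p\le\theta-\delta\ \Rightarrow\ \mu_p(f)\le\delta,\qquad p\ge\theta+\delta\ \Rightarrow\ \mu_p(f)\ge1-\delta.$$

Constant functions are $\delta$-sharp. The first lemma is a weighted variant of Kalai's theorem that small Shapley values imply a sharp threshold [16].

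**Lemma S3.1** *For each $\delta\in(0,1/2)$ there is an $\eta>0$ such that, if $f$ is monotone and not $\delta$-sharp and $q\in[0,1]$, then some $u$ satisfies*

$$\int_0^1(q-p)^2\,\mathrm{Inf}_u^p(f)\,dp\ge\eta.$$

**Proof:** The function $f$ is nonconstant. Let $\theta=\inf\{p:\mu_p(f)>\delta\}$. Since $\theta$ is not a threshold, $\theta+\delta\le1$ and $\mu_p(f)\in[\delta,1-\delta]$ throughout $[\theta,\theta+\delta]$.

Put $\lambda=\delta/6$, take $\tau$ from Fact 4, and let $m=\lceil2/(\lambda\tau)\rceil$. One of the intervals $[\theta+\lambda,\theta+2\lambda]$ and $[\theta+4\lambda,\theta+5\lambda]$ is at distance at least $\lambda$ from $q$. It lies in $[\lambda,1-\lambda]$. Divide it into $m$ equal cells, and choose a cell on which $\mu_p(f)$ increases by at most $1/m$. At some point of this cell the derivative is at most $1/\lambda$. By Fact 4, some $u$ has influence at least $\tau$ at that point.

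Take $p<p'$ in the cell and write $\Delta_i=h_i(p')-h_i(p)\ge0$. Then

$$\frac1m\ge\mu_{p'}(f)-\mu_p(f)=p'\Delta_1+(1-p')\Delta_0+(p'-p)\,\mathrm{Inf}_u^p(f)\ge\lambda(\Delta_1+\Delta_0).$$

So the influence of $u$ varies by at most $1/(m\lambda)\le\tau/2$ on the cell, and is at least $\tau/2$ throughout it. We may take $\eta=\lambda^3\tau/(2m)$. ∎

**Lemma S3.2** *For each $\delta\in(0,1/2)$ and $m\ge1$ there is an integer $c\ge1$ with the following property. Let $f_1,\dots,f_m$ be monotone functions on $2^U$, and let $I_1,\dots,I_m$ be subsets of a nonempty finite set $Z$. There are $J\subseteq U$ with $|J|\le c$ and $\varphi:J\to Z$ such that all the functions*

$$g_i(A)=f_i\big(\varphi^{-1}(I_i)\cup A\big),\qquad A\subseteq U\setminus J,$$

*are $\delta$-sharp.*

**Proof:** Put $q_i=|I_i|/|Z|$. Start with $J=\emptyset$ and consider the potential

$$\Psi=\sum_{i=1}^m\int_0^1(q_i-p)\,\mu_p(g_i)\,dp\ \in[-m,m].$$

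If some $g_i$ is not $\delta$-sharp, take $u\notin J$ from Lemma S3.1 with $q=q_i$. Add $u$ to $J$ and choose $\varphi(u)$ uniformly in $Z$. For every index $a$, the expected new value of $\mu_p(g_a)$ is

$$q_ah_1(p)+(1-q_a)h_0(p)=\mu_p(g_a)+(q_a-p)\,\mathrm{Inf}_u^p(g_a),$$

where $h_0,h_1$ refer to the old $g_a$ and to $u$. The expected increase of $\Psi$ is therefore

$$\sum_a\int_0^1(q_a-p)^2\,\mathrm{Inf}_u^p(g_a)\,dp\ge\eta.$$

Fix a value of $\varphi(u)$ that achieves at least this increase. The process stops within $c=\lceil2m/\eta\rceil$ steps. ∎

**Lemma S3.3** *Suppose that $\rho=\sum_\ell1/\gamma_\ell<w$. There are positive integers $c,c'$, depending only on $w$ and the profile, with the following property. Let each cluster $\ell$ have a $\gamma_\ell$-family on a finite set $U$, and suppose that no allocation gives all $k$ clusters good sets. Then some cluster has both a witness of size at most $c$ and a set of size at most $c'$ that meets all its good sets of size at most $c$.*

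**Proof:** Choose $\delta\in(0,1/2)$ with $\rho+2k\delta\le w$ and $\delta\max(k,\gamma_1,\dots,\gamma_k)<1$. Let $D=\prod_\ell\gamma_\ell$. For each $\ell$ and $r\in\mathbb Z_D$ define the arc

$$I_{\ell,r}=\{r,r+1,\dots,r+D/\gamma_\ell-1\}\subseteq\mathbb Z_D.$$

Apply Lemma S3.2 to these $kD$ arcs, pairing $I_{\ell,r}$ with the indicator of the good sets of cluster $\ell$. This gives $c$, $J$ and $\varphi$. Write $R=U\setminus J$ and $S_{\ell,r}=\varphi^{-1}(I_{\ell,r})$. Let $\theta_{\ell,r}$ be a threshold of the corresponding function on subsets of $R$.

Choose an integer $m_0$ with $(1-\delta^c)^{m_0}\le\delta$, and put $c'=cm_0$. Call a cluster *rich* if no set of size at most $c'$ meets all its good sets of size at most $c$. If $J$ is a witness for a cluster that is not rich, we are done. Assume therefore that

$$\text{for each non-rich }\ell,\ R\text{ is not contained in a union of at most }\gamma_\ell-1\text{ bad sets.}\tag{2}$$

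We construct an allocation that gives every cluster a good set, which is a contradiction.

**Claim 2:** If $\ell$ is not rich, then $S_{\ell,r}\cup R$ is good for every $r$.

**Proof of Claim 2:** For $\gamma_\ell\ge2$ this follows from (2). For $\gamma_\ell=1$ the set is $U$, which is good in every $1$-family.

**Claim 3:** If $\ell$ is not rich, the average of $\theta_{\ell,r}$ over $r\in\mathbb Z_D$ is at most $1/\gamma_\ell+\delta$.

**Proof of Claim 3:** Fix $r$ and put $r_i=r+iD/\gamma_\ell$ for $0\le i<\gamma_\ell$. The sets $S_{\ell,r_i}$ partition $J$. It suffices to show that $\sum_i\theta_{\ell,r_i}\le1+\gamma_\ell\delta$ and then average over $r$.

If this inequality fails, there are numbers $0\le p_i\le\max(0,\theta_{\ell,r_i}-\delta)$ with sum one. Partition $R$ into sets $R_i$ by independently putting each element in $R_i$ with probability $p_i$. When $p_i>0$, the set $S_{\ell,r_i}\cup R_i$ is good with probability at most $\delta$. Since $\gamma_\ell\delta<1$, in some outcome all the sets with $p_i>0$ are bad. If every $p_i$ is positive, they are $\gamma_\ell$ bad sets with union $U$, which is impossible. Otherwise at most $\gamma_\ell-1$ bad sets cover $R$, contrary to (2). Claim 3 follows.

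**Allocating $J$.** Redefine $\theta_{\ell,r}=0$ for rich $\ell$, and put $o_\ell=\sum_{i<\ell}D/\gamma_i$. By Claim 3 and averaging, some $r$ satisfies

$$\sum_\ell\theta_{\ell,r+o_\ell}\le\rho+k\delta.$$

The arcs $I_{\ell,r+o_\ell}$ lie end to end and have total length $\rho D<wD$. So each element of $J$ lies in at most $w$ of the sets $S_{\ell,r+o_\ell}$.

**Allocating $R$.** Put $p_\ell=\min(1,\theta_{\ell,r+o_\ell}+\delta)$, so that $\sum_\ell p_\ell\le\rho+2k\delta\le w$. Use the sampling fact of Section 5 independently for each element of $R$. Each element then goes to at most $w$ clusters, and to cluster $\ell$ with probability $p_\ell$. Let $A_\ell$ consist of $S_{\ell,r+o_\ell}$ and the elements that $\ell$ receives. Every outcome is an allocation.

We check that each $A_\ell$ is bad with probability at most $\delta$.

- If $\ell$ is not rich and $p_\ell<1$, this follows from sharpness.
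- If $\ell$ is not rich and $p_\ell=1$, it follows from Claim 2.
- If $\ell$ is rich, choose $m_0$ good sets of size at most $c$ in turn, each avoiding $J$ and the earlier choices. This is possible because at most $cm_0$ elements must be avoided. Since $p_\ell=\delta$, the probability that $A_\ell$ contains none of these sets is at most $(1-\delta^c)^{m_0}\le\delta$.

As $k\delta<1$, some outcome gives every cluster a good set. ∎

**Proof of Theorem 3.2:** Take $c,c'$ from Lemma S3.3, and apply Fact 3 with $\zeta<1/(k(k+1)cc')$. Let $d$ bound the degrees. We define a layered system, following [8, 6].

(a) For $0\le i\le k$, layer $i$ has vertex set $Y^i\times X^{k-i}$ and label set $\Sigma_Y^i\times\Sigma_X^{k-i}$. All vertices are checked and all allocations are permitted.

(b) A **chain** is a tuple $(e_1,\dots,e_k)\in E^k$, with $e_h=(x_h,y_h)$. Its vertex in layer $i$ is $v_i=(y_1,\dots,y_i,x_{i+1},\dots,x_k)$.

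(c) Each chain has a constraint $(v_i,v_j,\pi_{ij})$ for every $i<j$. The map $\pi_{ij}$ applies $\pi_{e_h}$ in the coordinates $i<h\le j$ and leaves the others unchanged.

Apply the construction of Section S1. Each vertex lies on at least one and at most $d^k$ chains, and the label sets have constant size. So the total number of tags and items is at most $\Lambda|E|^k$ for a constant $\Lambda$, and the reduction takes polynomial time. Put $\varepsilon=1/(2\Lambda d^k)$.

If the value is $1$, a satisfying labeling applied coordinatewise satisfies the system. Lemma S1.1(1) then gives the Yes case.

Now suppose that each $T_\ell$ covers at least a $1-\varepsilon$ fraction of $C_\ell$, and that fewer than $\varepsilon|T|$ tags lie in all the $T_\ell$. We show that the value exceeds $\zeta$.

A *defect* is an uncovered item or a tag lying in all the $T_\ell$. There are at most $\varepsilon\Lambda|E|^k$ defects. Call a vertex *clean* if none of its tags or local items is a defect. Call a chain clean if its vertices are clean and its cross items are covered. Each defect affects at most $d^k$ chains, so at least half of the chains are clean.

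By Lemma S1.1(2) and (3), Lemma S3.3 applies at every clean vertex $v$. Fix the resulting cluster $\ell(v)$, witness $B(v)$ and set $H(v)$. Here $|B(v)|\le c$ and $|H(v)|\le c'$. At other vertices put $B(v)=H(v)=\emptyset$.

A clean chain has $k+1$ vertices, so $\ell(v_i)=\ell(v_j)$ for some $i<j$. By Lemma S1.1(4), $\pi_{ij}(B(v_i))$ is good for this cluster at $v_j$. It has size at most $c$, and hence

$$\pi_{ij}(B(v_i))\cap H(v_j)\ne\emptyset.\tag{3}$$

There are $k(k+1)/2$ pairs $i<j$, so one fixed pair satisfies (3) on at least a $1/(k(k+1))$ fraction of all chains. By averaging, fix the edges $e_h$ with $h\ne j$ so that (3) holds for at least this fraction of the choices of $e_j=(x,y)$.

Now $v_i$ depends only on $x$, and $v_j$ depends only on $y$. Label $x$ by the $j$-th coordinate of a uniform element of $B(v_i)$. Independently, label $y$ by the $j$-th coordinate of a uniform element of $H(v_j)$. Use arbitrary labels where the sets are empty. Each edge for which (3) holds is satisfied with probability at least $1/(cc')$. The value is therefore at least $1/(k(k+1)cc')>\zeta$. Hence value at most $\zeta$ implies the No case. ∎
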